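# A FACET HIERARCHY FOR POLYHEDRAL ANNEXATION IN INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Polyhedral annexation generates valid inequalities by combining polyhedra that have no feasible point in their interiors. We show that polyhedra with two facets suffice to reach every rational valid inequality of a rational mixed integer program. Yet each further facet can save exponentially many steps. For every fixed $k\ge2$ there are bounded pure integer programs in $d$ variables whose infeasibility is established in $O(d)$ steps with $k+1$ facets, but requires $2^{\Omega(d)}$ steps with $k$ facets, whatever real parameters and lattice-free building blocks are used. These programs have coefficients with exponentially many binary digits. There are also programs of encoding length polynomial in $K$ that take polynomially many steps with $K$ facets and at least $K^{j}$ steps with $K-j$ facets.

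## 1. Introduction

This paper establishes a strict hierarchy for polyhedral annexation, the method of Glover [12] for generating valid inequalities. The method starts from simple polyhedra with no feasible point inside and merges them two at a time. Glover showed that every valid inequality can be reached. His proof, however, passes through a polyhedron with one half space for each term of the full disjunctive description of the feasible set, and he stressed the importance of the smaller polyhedra met along the way. We ask how small these polyhedra can be kept, and at what price.

If the number of steps is of no concern, two facets are enough, even with continuous and unbounded variables. Our main result is that no fixed number of facets is enough for efficiency. For every $k\ge 2$, allowing $k+1$ facets instead of $k$ can reduce the number of steps from exponential to linear in the number of variables. The short derivations use only Glover's rule and splits on single variables. The lower bound permits arbitrary real coefficients, unlimited reuse of polyhedra, and any inference from two polyhedra that is correct on integer points.

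Cutting plane methods and branch and cut can be expressed by polyhedra with few facets, so the result gives lower bounds for them as well.

There are two limitations. First, our programs have general integer variables, and we prove no lower bound for 0–1 programs. Second, the exponential gap between consecutive fixed levels uses coefficients that are short when written as powers of two but exponentially long in binary. With polynomial encoding length, our bound grows by a polynomial factor for each facet withheld. Whether one facet can be worth an exponential factor in that setting is left open.

## 2. Formulation

The constraints of a mixed integer program in $x\in\mathbb R^d$ will be written

$$g_i(x)\ge0,\quad i\in M,\qquad x_j\ \text{integer},\quad j\in I,$$

where the $g_i$ are finitely many affine functions. An *integer form* is an affine function of the variables $x_j$, $j\in I$, whose coefficients and constant term are integers.

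We identify a polyhedron with a finite set $P$ of affine functions $v$, standing for the half spaces $v\ge0$. The empty set of functions stands for the whole space. As in [12], the interior is defined algebraically:

$$P^\circ=\{x: v(x)>0\text{ for all }v\in P\}.$$

A member of $P$ is *redundant* if deleting it leaves $P^\circ$ unchanged. We call the members of $P$ its *facets*. They correspond to the geometric facets when $P^\circ\neq\emptyset$ and none is redundant.

The polyhedron $P$ is *free* if $P^\circ$ contains no feasible point. Thus $\{v\}$ is free exactly when $v\le0$ is valid, and $\emptyset$ is free exactly when the program is infeasible. The *building blocks* are the constraint blocks $\{-g_i\}$ and the splits $\{u,1-u\}$, where $u$ is an integer form. All of them are free.

Annexing $Q$ to $P$ at the facet $v\in P$ produces

$$R=(P-\{v\})\cup\{\lambda_{v'}v+\mu_{v'}v' : v'\in Q\},\qquad \lambda_{v'},\mu_{v'}\ge0 .$$

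A point of $R^\circ$ outside $P^\circ$ has $v\le0$, and hence lies in $Q^\circ$. So $R^\circ\subseteq P^\circ\cup Q^\circ$, and $R$ is free if $P$ and $Q$ are. This is Theorem 4.1 of [12]. Our constructions use only the special case

$$\text{from } C\cup\{v\}\text{ and }C'\cup\{v'\}\quad\text{obtain}\quad C\cup C'\cup\{\lambda v+\mu v'\}. \tag{1}$$

If $v+v'=1$, the new facet can be made a positive constant and deleted, leaving $C\cup C'$. We then say that the two polyhedra are *resolved*.

A *derivation* is a sequence of polyhedra. Each is a building block, or arises from two earlier ones by annexation followed by deletion of redundant facets. Its *length* is the number of polyhedra. It *uses $k$ facets* if each of them has at most $k$ facets. It is a *refutation* if it ends with $\emptyset$, and it is *elementary* if all its splits have the form $\{x_j,1-x_j\}$.

For lower bounds on pure integer programs we allow much more. In a *generalized derivation*, each polyhedron $R$ is a constraint block, or else there are at most two earlier polyhedra whose interiors together contain every integer point of $R^\circ$. Every derivation is a generalized derivation. Any lattice-free polyhedron may be introduced in one step, and no inference needs to be efficiently verifiable.

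## 3. Disjunctions with few terms

A free polyhedron expresses the disjunction of the inequalities $v\le 0$, $v\in P$. The value of disjunctions with many terms has mostly been studied through the cuts they produce. Cook, Kannan and Schrijver [8] showed that iterated split cuts need not reach the mixed integer hull. Dash et al. [10] showed that the number of splits to be combined in a single cut may have to grow exponentially with the number of integer variables. Averkov, Basu and Paat [2] determined how many facets are needed to approximate corner polyhedra. In these settings a disjunction is discarded once its cut is obtained, whereas annexation retains it.

In proof complexity, essentially the same calculus appears as Krajíček's system R(CP) [18] and the related system of Hirsch and Kojevnikov [13]. The number of facets is there called *width*. Exponential lower bounds are known for Chvátal–Gomory cuts [21], split cuts [9], and branch and bound with general disjunctions [11], which is the tree-like form of R(CP) [4]. Krajíček [18] obtained lower bounds when both the width and the coefficients are small, and Kojevnikov [17] removed the restriction on coefficients for tree-like derivations. Hirsch and Sluch [14] recently obtained exponential bounds without either restriction, for translations of propositional formulas with the 0–1 bounds omitted. They also report an exponential separation of R(CP) from Chvátal–Gomory proofs, based on a result of Sokolov. None of these results separates one fixed width from the next.

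Our construction draws on several earlier ideas. The underlying linear system is a version of the coloured local search principle of [19], which Thapen [23] used for a tradeoff between length and width in resolution. It is inconsistent because of its signs alone, in the spirit of [16]. Its local solutions are organized as in the width game of Atserias and Dalmau [1]. Choosing a power-of-two magnitude for each variable after seeing the refutation is a device also used in [14], and our estimate for ties among magnitudes is a relative of the isolation lemma [20].

## 4. Fundamental results

We first show that limiting the number of facets does not limit what can be derived.

**Theorem 4.1.** *Suppose the data are rational and the rational inequality $v_0\le0$ holds at all feasible points. Then some derivation using two facets ends with $\emptyset$, or with $\{\nu v_0+\delta\}$ where $\nu>0$ and $\delta\ge0$.*

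**Proof.** Call a function *auxiliary* if it equals $\nu v_0+\delta$ with $\nu,\delta\ge0$ not both zero. The sets on which auxiliary functions are positive are nested. So if a polyhedron has two of them, one is redundant.

Call $g\ge0$ *available* if $\{-g\}$, possibly together with one auxiliary function, has been derived. The original constraints are available. By (1), any nonnegative combination of available inequalities can be made available.

Let $Y$ be the set defined by the available inequalities and $v_0>0$, and suppose the integer form $u$ is positive on $Y$. By Motzkin's transposition theorem, there are a nonnegative combination $g\ge0$ of available inequalities and a number $\mu\ge0$ such that $-g+\mu u$ is auxiliary. Applying (1) with the split $\{u,1-u\}$ then makes $u\ge1$ available.

The projection of the initial set $Y$ onto the integer coordinates contains no integer point. By Fourier–Motzkin elimination it is described by finitely many conditions $u>0$ or $u\ge0$, with $u$ an integer form. We can make $u\ge1$ available in the first case, and $u\ge0$ in the second (using $u+1$). These inequalities define a rational polyhedron without integer points.

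Such a polyhedron is made empty by finitely many Chvátal–Gomory cuts [6, 22]. Each cut has the form $u\ge1$ with $u$ positive on the preceding polyhedron, so each can be made available. Finally $-1\ge0$ becomes available. Deleting constant facets completes the proof. ∎

Projecting the part of the relaxation that violates the desired inequality is an idea used by Jörg [15] and in [10]. With annexation, the hypothesis $v_0>0$ costs only one facet, however many rounds of cuts follow.

The main result concerns length. The constants implied in its statement are absolute.

**Theorem 4.2.** *For all integers $K\ge3$ and $n\ge1$ there is an explicit bounded pure integer program $\mathrm{IP}(K,n)$ with $d$ variables, where $n\le d=O(K^8n)$. It has $O(d)$ constraints, each involving at most three variables, and its data are integers with $O(K^8n2^n)$ binary digits. Moreover:*

(a) *It has an elementary refutation of length $O(d)$ that uses $K$ facets.*

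(b) *For $1\le k<K$, every generalized refutation that uses $k$ facets has length at least*

$$\left(\frac{2^n}{kd^2}\right)^{K-k}.$$

The proof occupies Section 5. Two choices of the parameters are of particular interest.

**Corollary 4.3.** *Fix $k\ge2$. As $n$ grows, $\mathrm{IP}(k+1,n)$ has elementary refutations of length $O(d)$ using $k+1$ facets, while every generalized refutation using $k$ facets has length $2^{\Omega(d)}$. Its data have $2^{O(d)}$ binary digits.*

**Proof.** For fixed $K=k+1$ we have $d=\Theta(n)$. ∎

**Corollary 4.4.** *For each $K\ge3$ there is a bounded pure integer program of encoding length $K^{O(1)}$ that has an elementary refutation of length $K^{O(1)}$ using $K$ facets. For $1\le j<K$, every generalized refutation of it using $K-j$ facets has length at least $K^j$.*

**Proof.** Take the least $n$ with $2^n\ge K^2d^2$. Then $2^n=K^{O(1)}$ and $2^n/(kd^2)\ge K$. ∎

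Long coefficients can make split cut proofs of *optimality* arbitrarily long already in dimension three (see [3, Remark 2.10]). Corollary 4.3 is not an instance of that effect. An infeasible rational pure integer program always has a Chvátal–Gomory refutation whose length is bounded in terms of $d$ alone [7].

## 5. Programs that need many facets

We first construct a *core system*, which is contradictory but appears solvable to anyone who retains only $K-1$ of its rows at a time. We then attach a hidden order of magnitude to each variable. This will prevent a single facet from carrying information about several rows.

### 5.1. The core system

Put

$$c=K-1,\qquad h=4c,\qquad \beta=14c^2,\qquad W=60c^3,\qquad Z=W(\beta+1).$$

Take a network with layers $0,\dots,h$. Layer 0 consists of a root $o$, and each other layer has $W$ nodes. Every node outside layer $h$ has an arc to every node of the next layer. Every node of layer $h$ has $W$ *exits*, which leave it and enter no node.

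There is a variable $t_e$ for each arc or exit $e$, and a variable $y_{a\gamma}$ for each node $a$ and *colour* $\gamma=1,\dots,c$. Consider the expressions

$$\begin{array}{lll}
\text{(A)} & -y_{o\gamma} & \text{for each colour }\gamma,\\[2pt]
\text{(B)} & y_{a\gamma}+t_e-y_{b\gamma} & \text{for each arc }e=(a,b)\text{ and colour }\gamma,\\[2pt]
\text{(C)} & \sum_{e\text{ leaving }a}(-t_e) & \text{for each node }a,\\[2pt]
\text{(D)} & t_e+y_{a1}+\dots+y_{ac} & \text{for each exit }e\text{ leaving }a.
\end{array}$$

Each expression of type (A) or (B) gives one row, requiring it to be at least 1. Each expression $\tau_1+\dots+\tau_p$ of type (C) or (D) receives its own *partial sum* variables $s_1,\dots,s_p$ and gives the rows

$$\tau_1-s_1\ge1,\qquad s_{j-1}+\tau_j-s_j\ge1\quad(2\le j\le p),\qquad s_p\ge1. \tag{2}$$

The *standard values* $s_j=\tau_1+\dots+\tau_j-j$ satisfy (2) whenever $\tau_1+\dots+\tau_p\ge p+1$.

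These rows form the core system. List its variables as $z_1,\dots,z_N$ and write row $r$ as $\sum_i\alpha_{ri}z_i\ge1$. There are $N=O(K^7)$ variables and $O(K^8)$ rows. Each row has at most three nonzero coefficients, all equal to $\pm1$.

Call a term $+z_i$ *active* if $z_i\ge1$, and a term $-z_i$ active if $z_i\le0$.

**Lemma 5.1.** *For every integer vector $z$, some row has no active term.*

**Proof.** Suppose every row has an active term. Reading (2) backward shows that every expression of type (C) or (D) has one too. By (A), $y_{o\gamma}\le0$ for all $\gamma$.

Suppose $y_{a\gamma}\le0$ for all $\gamma$. By (C), some $e$ leaving $a$ has $t_e\le0$. If $e=(a,b)$ is an arc, (B) gives $y_{b\gamma}\le0$ for all $\gamma$. Continuing, we reach an exit whose expression (D) has no active term, a contradiction. ∎

This argument keeps track of $c$ colours and one arc, which is $K$ items in all. We now show that $c$ rows are too few.

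A *marking* declares each arc and exit *open* or *blocked*, and each pair $(a,\gamma)$ *low* or *high*, subject to three conditions:

(i) The root is low in every colour.

(ii) At most $4c$ of the arcs or exits leaving any node are blocked.

(iii) If the arc $(a,b)$ is open and $(b,\gamma)$ is high, then $(a,\gamma)$ is high.

A marking assigns values as follows. Put $t_e=-2$ if $e$ is open and $t_e=\beta$ if it is blocked. For $a$ in layer $l$, put $y_{a\gamma}=-1-3l$ if $(a,\gamma)$ is low, and $y_{a\gamma}=\beta-1-3l$ if it is high. Give the partial sums of (C) their standard values.

These values satisfy the rows of (A) by (i), and those of (B) by (iii). They satisfy the rows of (C) by (ii), since

$$2(W-4c)-4c\beta=W+4c^3-8c\ge W+1 .$$

Call an exit *safe* if it is blocked or its node is high in some colour. For a safe exit, the expression (D) is at least

$$\beta-2-c(1+3h)=2c^2-c-2\ge c+2 ,$$

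so standard partial sums satisfy its rows. All the values mentioned lie in $[-Z,Z]$.

Let $E$ be a set of rows. An exit is *involved* in $E$ if one of its rows of type (D) belongs to $E$. An integer vector $z\in[-Z,Z]^N$ is *admissible for $E$* if it extends the values given by some marking and satisfies all rows of type (D) of every exit involved in $E$. Such a vector satisfies every row of $E$, and is admissible for every subset of $E$. The marking with nothing blocked and nothing high gives a vector admissible for $\emptyset$.

**Lemma 5.2.** *Let $|E|\le c$ and $|E'|\le2c$, and let $z$ be admissible for $E$. Then some $z'$ admissible for $E\cup E'$ agrees with $z$ on every variable occurring in a row of $E$.*

**Proof.** Define $c+1$ classes of variables. For $\gamma\ge1$, class $\gamma$ consists of all $y_{a\gamma}$. Class 0 consists of the $t_e$ for exits $e$, together with the partial sums of (C) at the nodes of layer $h$. The other variables belong to no class. No row meets two classes, so some class $\gamma$ is absent from the rows of $E$.

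Let $X$ be the set of exits involved in $E\cup E'$, so that $|X|\le3c$. We shall change the marking so that:

- every exit in $X$ is safe;
- no term of (D) decreases for an exit in $X$;
- no variable occurring in a row of $E$ changes.

This suffices. For the exits involved in $E$ we keep the old partial sums, and (2) remains true. For the other exits we use standard partial sums.

*Case $\gamma=0$.* Block the exits in $X$ and open all other exits. Only variables of class 0 change, and the three requirements hold.

*Case $\gamma\ge1$.* Let $D$ consist of both ends of each arc with a row of type (B) in $E$, each node with a row of type (C) in $E$, and the nodes of the exits in $X$. A row of $E$ contributes at most two nodes and a row of $E'$ at most one, so $|D|\le4c$. Hence some layer $l_0$ contains no node of $D$.

Leave all exits, and all arcs leaving nodes of $D$, as they are. At every other node outside layer $h$, block exactly the arcs that enter $D$. Condition (ii) holds. Moreover, every open arc that enters $D$ now starts in $D$ and was open before.

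In a colour other than $\gamma$, let the new high nodes be the old high nodes that lie in $D$. In colour $\gamma$, let them be the nodes of $D$ in layers greater than $l_0$. Condition (i) holds, and (iii) follows from the last sentence of the preceding paragraph and the choice of $l_0$.

The node of each exit in $X$ is now high in colour $\gamma$ and unchanged in the other colours. The values $y_{o\gamma'}$ at the root do not change. At the nodes of $D$, only variables of class $\gamma$ change. The three requirements follow. ∎

### 5.2. The integer program

Put $q=2^n$. The program $\mathrm{IP}(K,n)$ has the following integer variables:

- for each core variable $z_i$, a variable $x_i$ and 0–1 variables $\xi_{i0},\dots,\xi_{i,n-1}$;
- for each row $r$, 0–1 variables $\eta_{r0},\dots,\eta_{r,n-1}$;
- for each pair $(r,i)$ with $\alpha_{ri}\ne0$, a *ladder* of variables $w_{ri1},\dots,w_{ri,2n}$.

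Their number $d$ satisfies $n\le d=O(K^8n)$. The $x_i$ and the ladder variables will be called *large*. Define

$$\Lambda=Kq^K(2Z+1)^N,\qquad A=18nZ\Lambda .$$

Let $B$ be the least power of two exceeding $2dA$, and let $U=B^{3q}$. Then $\log_2B=O(K^8n)$.

Write $w_{ri0}$ for $x_i$ if $\alpha_{ri}=1$, and for $1-x_i$ if $\alpha_{ri}=-1$. Each step $j=1,\dots,2n$ of a ladder has a *switch* $\zeta$ and a *factor* $F$. For $b=0,\dots,n-1$, step $b+1$ has switch $\eta_{rb}$, step $n+b+1$ has switch $\xi_{ib}$, and both have factor $B^{2^b}$. Suppressing $r$ and $i$, the constraints of step $j$ are

$$w_j\le w_{j-1}+U\zeta,\qquad w_j\le Fw_{j-1}+U(1-\zeta). \tag{3}$$

For each row $r$ there is the constraint

$$\sum_{i:\ \alpha_{ri}\neq0} w_{ri,2n}\ge1 . \tag{4}$$

Finally, the switches are bounded by 0 and 1, and the large variables by $-U$ and $U$. The program has the dimensions stated in Theorem 4.2.

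A ladder multiplies its term by a positive number selected by the switches. Reasoning about signs can ignore this number, whereas a linear combination of several terms depends on it.

### 5.3. A short refutation

**Proof of Theorem 4.2(a).** Write $\bar u=1-u$.

The first constraint in (3) has the block $\{w_j-w_{j-1}-U\zeta\}$. Applying (1) with the splits on $\zeta$ and $w_{j-1}$ gives $\{w_j,\bar w_{j-1},\bar\zeta\}$. The second constraint likewise gives $\{w_j,\bar w_{j-1},\zeta\}$. Resolving these yields $\{w_j,\bar w_{j-1}\}$. Resolving along the ladder, we obtain

$$\{\bar w_{ri0},\ w_{ri,2n}\} \tag{5}$$

in $O(n)$ steps, using three facets.

Next, suppose polyhedra $C_i\cup\{w_{ri,2n}\}$ have been derived for all terms $i$ of row $r$. Add them one at a time, by (1), to the block $\{1-\sum_iw_{ri,2n}\}$. Each addition cancels one variable from that facet, which ends as the constant 1. The result is $\bigcup_iC_i$. We call this *using row $r$*. In particular, using row $r$ with the polyhedra (5) gives

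$$Q_r=\{\bar x_i:\alpha_{ri}=1\}\cup\{x_i:\alpha_{ri}=-1\},$$

again with at most three facets throughout.

For the rest of this proof, give each $x_i$ the name of its core variable, and put $G_a=\{\bar y_{a1},\dots,\bar y_{ac}\}$. We derive $G_a$ for all nodes $a$, proceeding from layer $h$ to the root.

First we derive $G_a\cup\{\bar t_e\}$ for each $e$ leaving $a$. If $e$ is an exit, start from $\{\bar s_{c+1}\}$ and resolve with the other polyhedra $Q_r$ of its expression (D), in reverse order. If $e=(a,b)$ is an arc, resolve $G_b$ successively with the polyhedra $Q_r=\{\bar y_{a\gamma},\bar t_e,y_{b\gamma}\}$. In both cases at most $c+1$ facets occur.

Now let $t_1,\dots,t_W$ and $s_1,\dots,s_W$ be the variables of (C) at $a$. We derive $G_a\cup\{s_j\}$ by induction on $j$. For the row $s_{j-1}-t_j-s_j\ge1$, the polyhedra (5) have the form

$$\{\bar s_{j-1},w\},\qquad\{t_j,w'\},\qquad\{s_j,w''\}.$$

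Resolving the first two with $G_a\cup\{s_{j-1}\}$ and $G_a\cup\{\bar t_j\}$ gives $G_a\cup\{w\}$ and $G_a\cup\{w'\}$. Using the row then produces, in turn,

$$G_a\cup\{1-w'-w''\},\qquad G_a\cup\{1-w''\},\qquad G_a\cup\{s_j\}.$$

For $j=1$ the term $s_{j-1}$ is simply absent. Resolving $G_a\cup\{s_W\}$ with $\{\bar s_W\}$ gives $G_a$.

Finally, resolving $G_o$ with the polyhedra $\{y_{o\gamma}\}$ from (A) gives $\emptyset$. No polyhedron has more than $c+1=K$ facets. There are $O(n)$ steps for each core row, hence $O(d)$ in all. ∎

### 5.4. The lower bound

We shall test a proposed refutation on a family of integer points. Choose numbers $\sigma_i,\rho_r\in\{0,\dots,q-1\}$, and fix the switches $\xi_{ib}$ and $\eta_{rb}$ at their binary digits. Give the large variables the *levels*

$$\begin{aligned}
L(x_i)&=q-1-\sigma_i,\\
L(w_{rij})&=L(x_i)+(\rho_r\bmod 2^j),\\
L(w_{ri,n+j})&=L(x_i)+\rho_r+(\sigma_i\bmod2^j),
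\end{aligned}$$

for $1\le j\le n$. All levels are integers between 0 and $2q-2$. Every ladder of row $r$ ends at the same level $q-1+\rho_r$.

Also choose a number $\theta_u\in\{0,\dots,\Lambda-1\}$ for each large variable $u$. For an integer vector $z\in[-Z,Z]^N$, the *test point* $x(z)$ has the switches just fixed and

$$u=\begin{cases}B^{L(u)}\,(13n\Lambda z_i+\theta_u)&\text{for }u=x_i,\\[2pt]
B^{L(u)}\,(13n\Lambda\alpha_{ri}z_i-2j\Lambda+\theta_u)&\text{for }u=w_{rij},\ j\ge1 .\end{cases} \tag{6}$$

The quantities in parentheses have absolute value at most $A$.

**Lemma 5.3.** *Every test point $x(z)$ is integer and satisfies the bounds and (3). If $z$ satisfies core row $r$, then $x(z)$ satisfies (4) for $r$.*

**Proof.** Integrality and the bounds are immediate. Across a step of a ladder, $B^L$ is multiplied by $F$ if the switch is 1 and is unchanged otherwise. The quantity in parentheses in (6) decreases along the ladder. At $j=1$ it is less than $13n\Lambda\alpha_{ri}z_i-\Lambda$, which is at most $w_{ri0}/B^{L(x_i)}$. So the constraint of (3) in which the term with $U$ vanishes holds. The other holds because $|w_{j-1}|,|w_j|\le B^{2q-1}$ and $F\le B^{q/2}$.

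If $z$ satisfies row $r$, the left side of (4) is at least $B^{q-1+\rho_r}(13n\Lambda-12n\Lambda)\ge1$. ∎

A set $E$ of rows *decides* a polyhedron $P$ if the truth of $x(z)\in P^\circ$ depends only on the components of $z$ that occur in rows of $E$.

**Lemma 5.4.** *Let $1\le k<K$. Given fewer than $(q/(kd^2))^{K-k}$ polyhedra with at most $k$ facets each, the numbers $\sigma_i,\rho_r,\theta_u$ can be chosen so that each polyhedron is decided by a set of at most $c$ rows.*

**Proof.** Associate a core index $i(u)$ and a row $r(u)$ with each large variable $u$. For $w_{rij}$ these are $i$ and $r$. For $x_i$ they are $i$ and any fixed row containing $z_i$. Thus $z_{i(u)}$ occurs in row $r(u)$, and the value of $u$ at $x(z)$ depends on $z$ only through $z_{i(u)}$.

Choose all $\sigma_i$ and $\rho_r$ independently and uniformly. The level $L(u)$ is a function of $\sigma_{i(u)}$ and $\rho_{r(u)}$, and takes no value with probability above $1/q$. To see this, condition on $\rho_{r(u)}$ if $u$ is some $x_i$ or lies in the first half of a ladder, and on $\sigma_{i(u)}$ otherwise.

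Let $v$ be a facet of one of the given polyhedra. If it involves no large variable, it is constant on the test points and can be ignored. Otherwise, give each large variable $u$ with coefficient $v_u\ne0$ the *height* $\log_B|v_u|+L(u)$. Let $H$ be the greatest height, and select a variable of that height as the *leader* of $v$. Call $u$ *prominent* in $v$ if its height exceeds $H-1$.

*Choice of the levels.* Fix one polyhedron $P$ and put $\kappa=K-k$. Start with the set $E$ of rows $r(u)$, where $u$ ranges over the leaders of the facets of $P$. While some facet has a prominent variable $u$ such that $z_{i(u)}$ occurs in no row of $E$, select such a $u$ and add $r(u)$ to $E$.

Suppose this continues for $\kappa$ rounds. We obtain triples $(v_j,u_j,u_j')$, $j=1,\dots,\kappa$, where $u_j$ is the variable selected, $v_j$ is a facet in which it is prominent, and $u_j'$ is the leader of $v_j$. By the selection rule, the indices $i(u_j)$ differ from one another and from all $i(u_l')$. Likewise the rows $r(u_j)$ differ from one another and from all $r(u_l')$.

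Fix any list of triples with these distinctness properties. The levels of the $u_j$ are independent of one another and of the levels of all the $u_l'$. For the list to arise, the height of $u_j$ in $v_j$ must fall in a half-open interval of length one determined by $L(u_j')$. This permits only one value of $L(u_j)$. So the list arises with probability at most $q^{-\kappa}$.

There are at most $(kd^2)^\kappa$ lists. Hence the procedure lasts $\kappa$ rounds with probability at most $(kd^2/q)^\kappa$. By the assumed bound on the number of polyhedra, we can fix $\sigma$ and $\rho$ so that this happens for none of them. Each $P$ then has a set $E$ of at most $k+\kappa-1=c$ rows in which $z_{i(u)}$ occurs for every prominent $u$.

*Choice of the $\theta_u$.* Let $v^*$ be obtained from a facet $v$ by omitting its large variables that are not prominent. At every test point,

$$|v-v^*|\le dAB^{H-1}<B^H/2 .$$

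Choose the $\theta_u$ independently and uniformly. Fix $z$, and all $\theta_u$ except that of the leader of $v$. As the remaining one varies, $v^*(x(z))$ runs through an arithmetic progression with step $\pm B^H$. Therefore $|v^*(x(z))|<B^H/2$ has probability at most $1/\Lambda$.

There are fewer than $Kq^K(2Z+1)^N=\Lambda$ pairs $(v,z)$. So we can fix $\theta$ to avoid all these events. Then $v$ and $v^*$ have the same sign at every test point, and $E$ decides $P$. ∎

**Proof of Theorem 4.2(b).** Suppose there is a shorter generalized refutation using $k$ facets. Apply Lemma 5.4 to its polyhedra, and let $E(P)$ be a set of at most $c$ rows deciding $P$. For the block of constraint (4) of row $r$ we may take $E(P)=\{r\}$. For the final polyhedron we may take $E(\emptyset)=\emptyset$.

Consider the polyhedra $P$ in the refutation such that $x(z)\in P^\circ$ for some $z$ admissible for $E(P)$. The final polyhedron is one of them. Let $R$ be the first, with corresponding vector $z$.

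By Lemma 5.3, $R$ is not a constraint block. Hence the integer points of $R^\circ$ are covered by the interiors of at most two earlier polyhedra. Let $E'$ be the union of their deciding sets. Lemma 5.2 gives a vector $z'$ that is admissible for $E(R)\cup E'$ and agrees with $z$ on the variables occurring in $E(R)$.

Since $E(R)$ decides $R$, the integer point $x(z')$ lies in $R^\circ$. It therefore lies in $P^\circ$ for one of the earlier polyhedra $P$, and $z'$ is admissible for $E(P)$. This contradicts the choice of $R$. ∎

Convexity plays no part in this last argument. The same bound holds if each polyhedron's interior is replaced by an arbitrary Boolean combination of at most $k$ linear inequalities.

## 6. Applications to cutting planes and branch and bound

Consider a pure integer program in $d$ variables. A *$k$-term cut* for a polyhedron $X$ is an inequality valid for each $X\cap D_p$, where $D_1,\dots,D_k$ are polyhedra whose union contains $\mathbb Z^d$. Split cuts have $k=2$, and $t$-branch split cuts have $k=2^t$. Intersection cuts from lattice-free polyhedra with $k$ facets are also included.

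A *branch and cut refutation* is a tree whose root carries the original constraints. Each inner node either adds a cut or branches on $u\le0$ or $u\ge1$, for an integer form $u$. The linear system at every leaf is inconsistent. The size of the refutation is its number of nodes.

**Theorem 6.1.** *Let $k\ge2$. A branch and cut refutation of size $T$, with $k$-term cuts and $b$ leaves, yields a generalized refutation of length $O(kdT)$ that uses $k+\lfloor\log_2b\rfloor$ facets.*

**Proof.** As in [5], we treat the smaller subtree first. We enter each node with a set $C$ of affine functions such that, for every inequality $g\ge0$ of the node, some $C'\cup\{-g\}$ with $C'\subseteq C$ has been derived or is a constraint block. We leave the node having derived $C$. At the root, $C=\emptyset$.

At a leaf, a nonnegative combination of at most $d+1$ inequalities is $-1\ge0$. Rule (1) gives a subset of $C$, and $C$ follows in one generalized step.

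Suppose the node adds a cut $g\ge0$. By Farkas' lemma, for each $p$ there is an identity

$$v_p-g_p=\delta_p-\mu_pg .$$

Here $v_p\le0$ is valid for $D_p$, the inequality $g_p\ge0$ is a nonnegative combination of at most $d+1$ inequalities of the node, and $\delta_p,\mu_p\ge0$ are not both zero. The polyhedron $\{v_1,\dots,v_k\}$ has no integer point in its interior. In $O(kd)$ applications of (1) we replace each $v_p$ by $v_p-g_p$, adding only members of $C$. The new functions are positive wherever $g<0$, so $C\cup\{-g\}$ follows.

Suppose the node branches. Replacing $u$ by $1-u$ if necessary, assume the subtree for $u\ge1$ has at most half the leaves below the node. Enter it with $C\cup\{u\}$, representing the new inequality by the split $\{u,1-u\}$. This derives $C\cup\{u\}$, which represents $u\le0$. We can therefore enter the other subtree with $C$.

The set $C$ grows only when the number of leaves is at least halved, so $|C|\le\log_2b$ throughout. ∎

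**Corollary 6.2.** (a) *Fix $k\ge2$. The programs of Corollary 4.3, whose coefficients are exponentially long, are refuted by branching on single variables with $O(d)$ nodes. Every refutation by $k$-term cuts alone needs $2^{\Omega(d)}$ cuts.*

(b) *For large $K$, every branch and cut refutation of the program of Corollary 4.4 whose cuts have at most $K/2$ terms has size at least $2^{K/4}$.*

**Proof.** (a) The lower bound follows from Corollary 4.3 and Theorem 6.1 with $b=1$.

For the upper bound, branch on $x_i\le0$ or $x_i\ge1$ for all $i$. This creates $2^N$ cases, a number depending only on $k$. In each case Lemma 5.1 gives a row $r$ for which all $w_{ri0}\le0$. Along its ladders, branch successively on $w_j\le0$ or $w_j\ge1$. The second alternative is closed by one branch on the switch, using (3). The remaining path contradicts (4). Each case takes $O(n)$ nodes.

(b) A smaller refutation would give a generalized refutation of length $K^{O(1)}2^{K/4}$ using at most $3K/4$ facets. Corollary 4.4 requires length at least $K^{K/4}$, a contradiction for large $K$. ∎

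Thus no fixed number of facets lets annexation reproduce even ordinary branch and bound in a number of steps polynomial in the tree size and the dimension. With more facets, annexing derived polyhedra to one another can be exponentially shorter than branch and cut.

## References

[1] A. Atserias and V. Dalmau, "A combinatorial characterization of resolution width", *Journal of Computer and System Sciences* 74 (2008) 323–334.

[2] G. Averkov, A. Basu and J. Paat, "Approximation of corner polyhedra with families of intersection cuts", *SIAM Journal on Optimization* 28 (2018) 904–929.

[3] A. Basu, M. Conforti, M. Di Summa and H. Jiang, "Complexity of branch-and-bound and cutting planes in mixed-integer optimization", arXiv:2003.05023 (2020).

[4] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, "Stabbing planes", *Innovations in Theoretical Computer Science* (2018).

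[5] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow – resolution made simple", *Journal of the ACM* 48 (2001) 149–169.

[6] V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems", *Discrete Mathematics* 4 (1973) 305–337.

[7] W. Cook, C.R. Coullard and G. Turán, "On the complexity of cutting-plane proofs", *Discrete Applied Mathematics* 18 (1987) 25–38.

[8] W. Cook, R. Kannan and A. Schrijver, "Chvátal closures for mixed integer programming problems", *Mathematical Programming* 47 (1990) 155–174.

[9] S. Dash, "On the complexity of cutting-plane proofs using split cuts", *Operations Research Letters* 38 (2010) 109–114.

[10] S. Dash, N.B. Dobbs, O. Günlük, T.J. Nowicki and G.M. Świrszcz, "Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming", *Mathematical Programming* 145 (2014) 483–508.

[11] M. Gläser and M.E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation", arXiv:2308.04320 (2023).

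[12] F. Glover, "Polyhedral annexation in mixed integer and combinatorial programming", *Mathematical Programming* 9 (1975) 161–188.

[13] E.A. Hirsch and A. Kojevnikov, "Several notes on the power of Gomory–Chvátal cuts", *Annals of Pure and Applied Logic* 141 (2006) 429–436.

[14] E.A. Hirsch and D. Sluch, "Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent", arXiv:2612.38111 (2026).

[15] M. Jörg, "k-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs", arXiv:0707.3945 (2007).

[16] V. Klee, R. Ladner and R. Manber, "Signsolvability revisited", *Linear Algebra and its Applications* 59 (1984) 131–157.

[17] A. Kojevnikov, "Improved lower bounds for tree-like resolution over linear inequalities", *Theory and Applications of Satisfiability Testing* (2007) 70–79.

[18] J. Krajíček, "Discretely ordered modules as a first-order extension of the cutting planes proof system", *Journal of Symbolic Logic* 63 (1998) 1582–1596.

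[19] J. Krajíček, A. Skelley and N. Thapen, "NP search problems in low fragments of bounded arithmetic", *Journal of Symbolic Logic* 72 (2007) 649–672.

[20] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* 7 (1987) 105–113.

[21] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations", *Journal of Symbolic Logic* 62 (1997) 981–998.

[22] A. Schrijver, "On cutting planes", *Annals of Discrete Mathematics* 9 (1980) 291–296.

[23] N. Thapen, "A tradeoff between length and width in resolution", *Theory of Computing* 12 (5) (2016) 1–14.
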